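# Minimax Regret of Online Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online competitive influence maximization (OCIM), a follower repeatedly chooses $k$ seeds against a competitor, on a network with $n$ nodes, $m$ edges and unknown edge probabilities. Zuo et al. (2022) proved regret bounds of worst-case order $\tilde O(nm\sqrt T)$, and their frequentist algorithm needs an oracle for a #P-hard joint optimization problem. We prove a node-level replacement for their smoothness condition, which holds simultaneously for all seed sets of both items. It gives regret $\tilde O(n^{3/2}\sqrt T+nm)$ against an adaptive competitor with any number of seeds, and the leading term is optimal. The bound holds for the Bayesian regret of their Thompson sampling algorithm, and for the frequentist regret of a new algorithm that makes one standard oracle call per round. We also address their open problem in which the competitor's cascade is hidden. For one follower seed, an oblivious competitor and long horizons, the minimax regret then rises to $\tilde\Theta(n^2\sqrt T)$.

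## 1 Introduction

Influence maximization asks for a few seed nodes from which an item spreads to as many nodes as possible (Kempe et al., 2003). When two items compete, each node adopts the one that arrives first. Zuo et al. (2022) introduced the online version of this problem. In each round the follower $A$ sees the seeds of the competitor $B$, chooses its own seeds, and learns about the edge probabilities from the resulting cascade.

Competition causes two difficulties. First, raising an edge probability may help either item, so upper confidence bounds on edges are not optimistic. Second, the competitor can choose among $2^n$ seed sets after seeing the follower's data, and its choices affect how often each edge is observed.

Zuo et al. proved a triggering probability modulated (TPM) smoothness condition for OCIM and derived the regret bound $O(\tilde C\sqrt{mKT\ln T})$. Here $\tilde C$ bounds the number of nodes reachable from one node, and $K$ bounds the number of edges an action can trigger. With a standard offline oracle, their guarantee is either Bayesian or of order $T^{2/3}$.

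**Table 1.** Worst-case bounds, without logarithmic factors. The first three rows are from Zuo et al. (2022).

| Algorithm | Offline computation | Feedback | Regret |
|---|---|---|---|
| OCIM-TS | Standard | Full | Bayes. $nm\sqrt T$ |
| OCIM-OFU | Hard | Full | Freq. $nm\sqrt T$ |
| OCIM-ETC | Standard | Seed out-edges | Freq. $\mathrm{poly}(n)\,T^{2/3}$ |
| Harada et al. (2026), fixed $B$ seeds | Exponential | Full | Freq. $n\sqrt{mT}$ |
| **OCIM-TS** (Theorem 4.1) | Standard | Full | Bayes. $n^{3/2}\sqrt T+nm$ |
| **OCIM-AG** (Theorem 5.1) | Standard | Full | Freq. $n^{3/2}\sqrt T+nm$ |
| **Lower bound** (Theorem 5.2) | Any | Full | $n^{3/2}\sqrt T$ |
| **OCIM-ETL** (Theorem 6.1) | Enumeration | Own-side | Freq. $n^2\sqrt{kT}$ |
| **Lower bound** (Theorem 6.2), $k=1$ | Any | Own-side | $n^2\sqrt T$ |

**Our Contributions.** Let $\bar r=\min\{n,k\tilde C\}$, which bounds the reward of one round. We improve both $\sqrt T$ bounds of Zuo et al. to
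$$\tilde O\big(\sqrt{n\tilde C\bar rT}+\tilde Cm\big).$$
The leading term does not depend on $m$, on $K$, or on the competitor's budget. On strongly connected graphs it saves a factor $m/\sqrt n$. The frequentist bound needs no joint oracle, because optimism comes from sink nodes added to the estimated graph. A lower bound matches the leading term in all of $n,k,\tilde C,T$ when $4k\tilde C\le n$.

We then let the follower observe only its own cascade. Regret of order $\sqrt T$ remains achievable, and for $k=1$ the price of not seeing the competitor is a factor $\tilde\Theta(\sqrt n)$. The main text gives the ideas, and the Appendix contains the proofs.

**Related Work.** The TPM condition is due to Wang and Chen (2017). Liu et al. (2022) reduced the dependence on $K$ by a variance-modulated condition, but their algorithm for triggered arms requires monotonicity. For a single item, Perrault et al. (2020) added to the estimated spread a submodular bonus built from reach probabilities and counts. Our sinks follow that idea. Their bonus, however, weights each node by its out-degree in the leading term.

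Hu and Ghuge (2026) and Harada et al. (2026) obtained regret growing with the square root of the number of variables for general stochastic problems with semi-bandit feedback. The latter result needs no monotonicity. Applied to OCIM with fixed competitor seeds, it gives $\tilde O(n\sqrt{mT})$ by dynamic programming over an exponentially large tree. This is the best earlier bound we know. For $m\ge n$ ours is no worse at any horizon, up to logarithms, and its leading term is smaller by $\sqrt{m/n}$.

We borrow several tools: the revealment inequality for decision trees (O'Donnell and Servedio, 2007; Schramm and Steif, 2010), the counting argument of sample compression (Littlestone and Warmuth, 1986), and Talagrand's inequality (Klein and Rio, 2005). Section 6 linearizes around a pilot estimate, as Liu and Wang (2023) do. It then runs SupLinUCB (Auer, 2002; Chu et al., 2011), whose misspecified version was analyzed by Takemura et al. (2021).

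## 2 OCIM Formulation

### 2.1 Competitive Independent Cascade Model

Let $G=(V,E)$ be a known simple directed graph. Each edge $e$ is live ($X_e=1$) independently with probability $\mu_e$. An *action* is a pair $S=(S_A,S_B)$ of seed sets, of size $|S|=|S_A|+|S_B|$. Seeds are activated at step 0. A node activated at step $s-1$ passes its item along live edges to inactive nodes at step $s$.

Ties are broken by *dominance* (a fixed item wins) or *proportionally* (the node copies a uniformly random successful in-neighbor, and a shared seed tosses a fair coin). All our results hold for both rules. We write $\omega$ for the tie-breaking randomness.

A node is *reached* if either item activates it. Let $f_S^v(X,\omega)$ indicate that $v$ adopts $A$. Put $r_S^v(\mu)=\mathbb E f_S^v$ and $r_S=\sum_v r_S^v$. These are multilinear polynomials in $\mu$.

Let $E_U$ be the set of out-edges of $U\subseteq V$, and let $d_u$ be the out-degree of $u$. Let $V_v$ be the set of nodes with a path to $v$, including $v$. We count a node among those it can reach, so each node lies in at most $\tilde C$ of the sets $V_v$.

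### 2.2 OCIM Model

In round $t\le T$ the follower sees $S_B^{(t)}$ and chooses $S_A^{(t)}$ with at most $k\le n$ nodes. A fresh cascade then runs. Under *full feedback*, the follower observes this cascade, including the outcomes of all out-edges of reached nodes.

An *adaptive* competitor may choose any $S_B^{(t)}\subseteq V$ as a function of $\mu$ and the past. An *oblivious* competitor fixes its sequence in advance.

A *standard $(\alpha,\beta)$-oracle* receives a graph with known probabilities, $S_B$, and a set of admissible seeds. With probability at least $\beta$ it returns at most $k$ admissible seeds whose spread is within a factor $\alpha$ of the best. With $\mathrm{opt}^{(t)}(\mu)=\max_{|S_A|\le k}r_{(S_A,S_B^{(t)})}(\mu)$, define
$$Reg_{\alpha,\beta}(T;\mu)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,\mathrm{opt}^{(t)}(\mu)-r_{S^{(t)}}(\mu)\big).$$
Its average over a prior on $\mu$ is $BayesReg_{\alpha,\beta}(T)$. Throughout, $T\ge2$, $L=\ln(4nT)$ and $\sigma_e^2=\mu_e(1-\mu_e)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

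## 3 Properties of OCIM

### 3.1 Seed Compression

Seen from a set $U$ of nodes, an action is only as complex as the number of places where its cascade enters $U$.

**Lemma 3.1.** *Fix $v$, $U\subseteq V$ and $Y=(X_{E\setminus E_U},\omega)$. For an action $S$, let $Z$ be the set of nodes of $U$ that are reached when all edges of $E_U$ are blocked. There is an action $Q$ with $|Q|\le|Z|+1$ such that, for every value of $X_{E_U}$, the actions $Q$ and $S$ reach the same nodes of $U$ and $f_Q^v=f_S^v$.*

### 3.2 Node-Level TPM Bound

Attach to each edge an independent sequence $X_{e,1},\dots,X_{e,T}$ of Bernoulli$(\mu_e)$ samples. The $i$-th time a node is reached, its out-edges take their $i$-th samples. This does not change the law of the process.

Fix $\eta\in(0,1]$. For counts $N_u\in\{0,\dots,T\}$ and an edge $e$ leaving $u$, put
$$n_u=N_u+2,\qquad \hat\mu_e=\frac{1+\sum_{i\le N_u}X_{e,i}}{n_u},\qquad \lambda_u=\min\Big\{1,\frac{L/\eta+c_0L^2d_u}{n_u}\Big\}.\tag{1}$$
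Now *mark* each node $u$ independently with probability $\lambda_u$. Let $\kappa_S^v(\nu)$ be the probability that $S$ reaches a marked node of $V_v$ when the edge probabilities are $\nu$.

**Theorem 3.2.** *There are absolute constants $c_0,c_1$ with the following property. For every $\mu$, with probability at least $1-1/T$, all count vectors, all actions $S$ and all nodes $v$ satisfy*
$$\tfrac14\kappa_S^v(\mu)\le\kappa_S^v(\hat\mu)\le4\kappa_S^v(\mu),\tag{2}$$
$$|r_S^v(\hat\mu)-r_S^v(\mu)|\le c_1L^2\big(\eta\, r_S^v(\mu)+\kappa_S^v(\mu)+1/T\big).\tag{3}$$

We will use
$$\eta=\min\Big\{1,\;L\sqrt{n\tilde C/(\bar rT)}\Big\}.\tag{4}$$
Thus the part of $\lambda_u$ that grows like $\sqrt T$ does not involve the degree.

A union bound over all actions, or over all count vectors, would replace a logarithm by $n$. To avoid this, we linearize the error and split the nodes into $O(L^2)$ groups. Within a group, Lemma 3.1 charges the choice of action to the number of entry points, which $\kappa_S^v$ controls. The groups themselves depend on the data. But the nodes of a large group are individually unlikely to be queried, and this gives enough concentration for a union bound over all groups of that size.

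## 4 Bayesian Regret Approach

OCIM-TS (Zuo et al., 2022) draws $\mu^{(t)}$ from the posterior and plays the oracle's answer for $(G,\mu^{(t)},S_B^{(t)})$. We leave the algorithm unchanged. So that the usual posterior update is valid, the competitor in this section may depend on $\mu$ only through the observed history.

**Theorem 4.1.** *For every prior and every such adaptive competitor, OCIM-TS satisfies*
$$BayesReg_{\alpha,\beta}(T)\le O\big(L^3\sqrt{n\tilde C\bar rT}+L^5\tilde Cm\big).$$

The proof inserts Theorem 3.2 into the decomposition of Russo and Van Roy (2014).

## 5 Frequentist Regret Approach

### 5.1 OCIM-AG Algorithm

The quantity $\kappa_S^v$ is the probability of activating a new sink node that has an edge of probability $\lambda_u$ from each $u\in V_v$. The competitor may win this sink. That loss is at most the probability that $S_B$ alone reaches it, which does not depend on $S_A$. It is therefore enough to maximize the ordinary competitive spread on an augmented graph.

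**Algorithm 1: OCIM-AG (Augmented Graph).** Set $\eta$ by (4), $\Lambda=\lceil4c_1L^2\rceil$, and all $N_u=0$. In round $t$:

1. Obtain $S_B^{(t)}$, and compute $\hat\mu$ and $\lambda$ by (1).
2. Give $G$ the probabilities $\hat\mu$. For each $v$ add $\Lambda$ sinks, each with an edge of probability $\lambda_u$ from every $u\in V_v$.
3. Call the oracle on this graph with admissible seeds $V$, and play its answer.
4. For every reached node $u$, record its out-edges and increase $N_u$ by one.

**Theorem 5.1.** *For every $\mu$ and every adaptive competitor, OCIM-AG satisfies*
$$Reg_{\alpha,\beta}(T;\mu)\le O\big(L^3\sqrt{n\tilde C\bar rT}+L^5\tilde Cm\big).$$

The regret is also at most $\bar rT$, and $\min\{\bar rT,\tilde Cm\}\le\sqrt{m\tilde C\bar rT}$. Hence it is $\tilde O(n\sqrt{(m+n)T})$ at every horizon.

**Computational Efficiency.** The augmented graph has $O(nL^2)$ nodes and $O(n\tilde CL^2)$ edges. By (5) below, the spread is an average of coverage functions of $S_A$. Greedy selection with Monte Carlo evaluation is therefore a polynomial-time $(1-1/e-\epsilon,1-\delta)$-oracle. Theorem 5.1 applies equally to an exact oracle.

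### 5.2 Lower Bound

**Theorem 5.2.** *Let $C\ge5$, $n\ge4kC$ and $T\ge n$ be integers. There are an $n$-node graph with $\tilde C\le C$ and $m=O(n)$, and an oblivious competitor with $k$ seeds, such that every full-feedback algorithm has $Reg_{1,1}(T;\mu)=\Omega(C\sqrt{knT})$ for some $\mu$.*

This matches the leading term of Theorem 5.1. The proof averages over a prior, so it matches Theorem 4.1 as well. Taking $C=\lfloor n/(4k)\rfloor$ shows that, for fixed $k$ and $T\ge n^3$, the minimax regret over $n$-node graphs is $\tilde\Theta(n^{3/2}\sqrt T)$. The rate is the same for oblivious and adaptive competitors.

## 6 Extension to a Hidden Competitor Cascade

Zuo et al. ask what can be done when only the edges triggered by $A$ are observed. Under *own-side feedback*, the follower sees which nodes adopt $A$, and the out-edges of these nodes and of $S_A$. As in their OCIM-ETC, the out-edges of a node of $S_A$ are seen even if $B$ also seeds it. Without a competitor, this coincides with full feedback.

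The difficulty is that the competitor's edges affect the reward but can be observed only by costly probing. We probe each node about $\sqrt T$ times. After that, the reward is linear in the remaining uncertainty up to an error of about $T^{-1/2}$.

**Algorithm 2: OCIM-ETL (Explore-Then-Linearize).** Let $q=\lceil\ln(T^2(n+1)^k)\rceil$ and $N=\lceil c_2q\sqrt{kT}\rceil$, where $c_2$ is a large absolute constant.

1. Seed every node $N$ times, using $\lceil n/k\rceil N$ rounds. Let $\bar\mu$ be the empirical means of these $N$ observations of each edge.
2. In the remaining rounds run the linear bandit algorithm of Lemma E.2. Use features $x_S=(r_S(\bar\mu),\nabla r_S(\bar\mu))/n$, and divide rewards by $n$.

**Theorem 6.1.** *For $T\ge n^4$, every $\mu$ and every oblivious competitor, OCIM-ETL has $Reg_{1,1}(T;\mu)\le\tilde O(n^2\sqrt{kT})$. It uses only the out-edges of its seeds and the realized rewards.*

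This is a statistical guarantee. The algorithm enumerates seed sets and evaluates their features, and we make no efficiency claim for it.

**Theorem 6.2.** *Let $k=1$, $n\ge152$ and $T\ge n^6$. There are an $n$-node graph and an oblivious competitor with one seed such that every algorithm with own-side feedback has $Reg_{1,1}(T;\mu)=\Omega(n^2\sqrt T)$ for some $\mu$.*

In the hard instance the two items race to a hub. The follower chooses its arrival time and learns only whether it came first. Each of the $\Theta(n)$ possible competitor seeds then poses a separate bandit problem with $\Theta(n)$ arms.

## 7 Conclusion and Future Work

With full feedback, the long-horizon regret of OCIM is governed by the number of nodes, and a standard oracle attains it against adaptive competitors. Hiding the competitor's cascade costs a further factor $\sqrt n$ for a single follower seed.

Several questions remain. Our full-feedback bounds do not determine the dependence on $k$ when $k\tilde C\gg n$, and we do not know whether the term $\tilde Cm$ is needed. For own-side feedback, we leave open adaptive competitors, shorter horizons, the dependence on $k$, and efficient algorithms.

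# Appendix

## A Proof of Lemma 3.1

Following Chen et al. (2011), let $\omega$ give each node a uniform permutation of its in-neighbors. Under the proportional rule, a node copies its earliest successful in-neighbor. Each node also has a fair coin, used if it is a shared seed.

A *labelled walk* is a directed walk, possibly of length 0, with a label $A$ or $B$. It is *available* if its edges are live and it starts at a seed of its label. Order the labelled walks ending at a given node by the following criteria, in turn.

1. Shorter walks come first.
2. Under dominance, the dominant label comes first.
3. Distinct walks are compared at the last position where they differ, using the permutation of the next node.
4. Two labels on the same walk are compared by the coin of its first node.

This order does not depend on $S$ or $X$. It is preserved when the same edge is appended to two walks.

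We claim that each reached node adopts the label of its first available walk. Its activation step $s$ is the least length of an available walk, and we use induction on $s$. The case $s=0$ is the rule for seeds.

For $s\ge1$, the successful in-neighbors are the penultimate nodes of the shortest available walks. Under dominance, one of them has the dominant item exactly when some shortest available walk has that label. Under the proportional rule, the first available walk extends the first available walk of the earliest such neighbor. This proves the claim. In particular,
$$f^v_{(S_A,S_B)}=\max_{a\in S_A}f^v_{(\{a\},S_B)}.\tag{5}$$

Now block $E_U$. For each reached $x\in Z\cup\{v\}$, put into $Q$ the labelled seed that starts the first available walk to $x$. Then $|Q|\le|Z|+1$, $Q$ uses only seeds of $S$, and $Q$ has the same set $Z$. For any $X_{E_U}$, the reached nodes of $U$ are those reachable from $Z$ by live edges, so they agree under $Q$ and $S$.

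Fix $X_{E_U}$. If $S$ does not reach $v$, neither does $Q$. Otherwise let $P$ be the first available walk to $v$ under $S$, and let $x$ be its first node in $U\cup\{v\}$. The prefix of $P$ up to $x$ avoids $E_U$. It is the first available walk to $x$ that does so, because an earlier one would extend to a walk earlier than $P$. So the labelled seed of $P$ is in $Q$. Hence $P$ is also the first available walk under $Q$. ∎

## B Proof of Theorem 3.2

### B.1 Two Tools

Consider a procedure that may use randomness independent of $X$, queries edges one at a time without repetition, and outputs $h\in[0,1]$. Let $\bar h(\nu)$ be its mean output under edge probabilities $\nu$. Let $\pi_e$ be the probability under $\mu$ that it queries $e$. In this appendix, all derivatives are evaluated at $\mu$.

**Lemma B.1.** *(i) $|\partial_e\bar h|\le\pi_e$, and $\sum_{e:\pi_e>0}\sigma_e^2(\partial_e\bar h)^2/\pi_e\le\bar h(\mu)$.*

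*(ii) Let $\nu\in(0,1)^m$ and $D=\sum_e\pi_e\,\mathrm{kl}(\mu_e,\nu_e)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Then*
$$|\bar h(\nu)-\bar h(\mu)-\nabla\bar h\cdot(\nu-\mu)|\le D,\qquad\Big(\sqrt{\bar h(\nu)}-\sqrt{\bar h(\mu)}\Big)^2\le D.$$

Part (i) is the revealment inequality. The last inequality is the usual Hellinger comparison of transcripts, as in Hu and Ghuge (2026).

*Proof.* Let $I_e$ indicate that $e$ is queried. Neither $I_e$ nor $h(1-I_e)$ depends on $X_e$. This gives $|\partial_e\bar h|\le\pi_e$ and
$$\mathbb E[hI_e(X_e-\mu_e)]=\mathbb E[h(X_e-\mu_e)]=\sigma_e^2\,\partial_e\bar h.\tag{6}$$

(i) Put $M=\sum_{e:\pi_e>0}(\partial_e\bar h/\pi_e)I_e(X_e-\mu_e)$. In query order its terms are martingale differences, so $\mathbb EM^2$ equals the sum in (i). By (6), so does $\mathbb E[hM]$. Cauchy–Schwarz gives $\mathbb EM^2\le\mathbb Eh^2\le\bar h(\mu)$.

(ii) By continuity assume $\mu\in(0,1)^m$. Put
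$$y_e=I_e(X_e-\mu_e)(\nu_e-\mu_e)/\sigma_e^2,\qquad M=\sum_ey_e,\qquad \Pi=\prod_e(1+y_e).$$
Then $\Pi$ is the likelihood ratio of the transcript. So $\mathbb E\Pi=1$, $\mathbb E[h\Pi]=\bar h(\nu)$ and $\mathbb E\ln\Pi=-D$. Also $\mathbb EM=0$. By (6), the Taylor remainder equals
$$\mathbb E[h(\Pi-1-M)]=\mathbb E[h(\Pi-1-\ln\Pi)]-\mathbb E[h(M-\ln\Pi)].$$
Both $\Pi-1-\ln\Pi$ and $M-\ln\Pi$ are nonnegative with mean $D$. So both expectations on the right lie in $[0,D]$.

For the last inequality, the triangle inequality in $L^2$ bounds its left side by $\mathbb E(\sqrt\Pi-1)^2=2\,\mathbb E(1-\sqrt\Pi)\le-\mathbb E\ln\Pi$. ∎

**Lemma B.2** (Klein and Rio, 2005, Theorem 1.1). *Consider finitely many sums $H=\sum_is_i(Y_i)$ of centered functions of the same independent variables $Y_i$. Suppose that always $|s_i|\le b$ and $\operatorname{Var}H\le\mathsf V$. Then $H^*=\max|H|$ satisfies, for $x>0$,*
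$$\Pr(H^*\ge\mathbb EH^*+x)\le\exp\Big(-\frac{x^2}{2\mathsf V+4b\,\mathbb EH^*+3bx}\Big).$$

In particular, $H^*\le2\,\mathbb EH^*+\sqrt{2\mathsf Vt}+4bt$ with probability at least $1-e^{-t}$.

### B.2 Single Edges

For $e$ leaving $u$, write $\delta_e=\hat\mu_e-\mu_e$ and $\xi_e=\sum_{i\le N_u}(X_{e,i}-\mu_e)/n_u$. Then $|\delta_e-\xi_e|\le1/n_u$. Apply Bernstein's inequality and a union bound over the $m(T+1)$ pairs $(e,N_u)$. With probability at least $1-1/(2T)$, all of them satisfy
$$|\delta_e|=O\big(\sigma_e\sqrt{L/n_u}+L/n_u\big).\tag{7}$$

Let $\hat\sigma_e^2=\hat\mu_e(1-\hat\mu_e)$, which is at least $1/(2n_u)$. Since $\sigma_e^2\le\hat\sigma_e^2+|\delta_e|$, (7) implies $\delta_e^2=O(\hat\sigma_e^2L/n_u+L^2/n_u^2)$. We can therefore fix an absolute constant $c_0\ge1$ such that
$$\mathrm{kl}(\mu_e,\hat\mu_e)\le\delta_e^2/\hat\sigma_e^2\le c_0L^2/(4n_u).$$
By (1), every node with $\lambda_u<1$ has
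$$\frac1{n_u}\le\frac{\eta\lambda_u}L,\qquad\frac{d_uL}{n_u}\le\lambda_u,\qquad\sum_{e\in E_{\{u\}}}\mathrm{kl}(\mu_e,\hat\mu_e)\le\frac{\lambda_u}4,\tag{8}$$
where only the last inequality needs (7).

### B.3 Stopped Searches

Fix $S$, $v$ and $U\subseteq V_v$. The *$U$-search* repeatedly picks the least-indexed unprocessed node of $V_v$ that is known to be reached. If this node lies in $U$ and is marked, the search aborts. Otherwise it queries the node's out-edges.

The search aborts exactly when some reached node of $U$ is marked. If it does not abort, it determines $f_S^v$ and the reached nodes of $V_v$. Let $g_U$ equal $0$ if it aborts and $f_S^v$ otherwise.

Under $\mu$, let $\kappa_U$ be the probability of aborting, and let $\pi_u^U$ be the probability that the out-edges of $u$ are queried. Whether $u$ is picked is independent of its own mark. So the search aborts at $u\in U$ with probability at least $\lambda_u\pi_u^U$, and
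$$\sum_{u\in U}\lambda_u\pi_u^U\le\kappa_U\le\kappa_S^v(\mu).\tag{9}$$
Note that $\bar g_U$, $\pi^U$ and $\kappa_U$ do not depend on the samples, or on the counts outside $U$.

Call a nonempty set $U$, with given counts, *balanced* if there is a power of two $N$ such that $N\le n_u<2N$ and $\lambda_u<1$ for all $u\in U$.

**Lemma B.3.** *With probability at least $1-1/(2T)$, the following holds for all $v$, all $S$, all counts and all balanced $U\subseteq V_v$. If $U'=\{u\in U:\lambda_u\pi_u^U\le2\kappa_U/|U|\}$, then*
$$\Big|\sum_{e\in E_{U'}}\partial_e\bar g_U\,\xi_e\Big|\le108\big(\eta\,r_S^v(\mu)+\kappa_U+1/T\big).$$

*Proof.* A *cell* consists of a node $v$, a balanced set $U\subseteq V_v$ with its counts, an arbitrary subset $U'\subseteq U$, and a number $\rho=2^j/T$ with $0\le j\le\lceil\log_2(2T)\rceil$. The number of cells with $|U|=s$ is at most $n\cdot(2n(T+1))^s\cdot4T\le e^{2Ls}$.

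Fix a cell. Let $\mathcal A$ be the set of actions such that
$$\eta r_S^v(\mu)+\kappa_U\le\rho\qquad\text{and}\qquad\lambda_u\pi_u^U\le2\rho/s\ \text{ for all }u\in U'.$$
This set is not random, and we may assume it is nonempty. Put $H_S=\sum_{e\in E_{U'}}\partial_e\bar g_U\,\xi_e$ and $H^*=\max_{S\in\mathcal A}|H_S|$.

*Step 1: $\mathbb EH^*\le9\rho$.* Let $\theta=\eta N$ and $\lambda=L/(2\theta)$. By (8), $\lambda\le\lambda_u<1$ on $U$. As $L\ge2$, this also gives $\theta\ge1$.

Fix $Y=(X_{E\setminus E_U},\omega)$. For an action $S$, let $z_S=|Z|$ as in Lemma 3.1, and let $w_S=(1-\lambda)^{z_S}$. Consider the following function of $X_{E_U}$:
$$\phi_S=f_S^v\prod_{u\in U\text{ reached}}(1-\lambda_u)\in[0,w_S].$$
Let $H_{S,Y}=\sum_{e\in E_{U'}}\partial_e\bar\phi_S\,\xi_e$. When $Y$ is drawn under $\mu$, independently of the samples, we have
$$\mathbb E_YH_{S,Y}=H_S,\qquad\mathbb E_Y\bar\phi_S(\mu)\le r_S^v(\mu),\qquad\mathbb E_Y(1-w_S)\le\kappa_U.\tag{10}$$
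The last inequality holds because the nodes of $Z$ are always reached.

For fixed $Y$, apply Lemma B.1(i) to $\phi_S/w_S$ with every edge of $E_U$ queried. It shows that $H_{S,Y}/w_S$ is a sum of independent centered terms bounded by $1/N$, with total variance at most $\bar\phi_S(\mu)/(w_SN)$. Since $\theta\le N$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp(\pm\theta H_{S,Y}/w_S)\le\exp\big(\theta\eta\bar\phi_S(\mu)/w_S\big).$$
Summing over all nonempty actions $Q$, define
$$W_Y=\sum_Q\exp\Big(\frac\theta{w_Q}\big(|H_{Q,Y}|-\eta\bar\phi_Q(\mu)\big)-2L|Q|\Big).$$
Its mean over the samples is at most $2\sum_{j\ge1}(2n)^je^{-2Lj}\le1/T$.

If $z_S=0$, then $\phi_S$ is constant and $H_{S,Y}=0$. Otherwise Lemma 3.1 gives a nonempty $Q$ with $\phi_Q=\phi_S$, $z_Q=z_S$ and $|Q|\le2z_S$. Using $x\le e^x$, we get in both cases
$$|H_{S,Y}|\le\eta\bar\phi_S(\mu)+\frac{w_S}\theta(4Lz_S+W_Y)\le\eta\bar\phi_S(\mu)+8(1-w_S)+W_Y.$$
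The second step uses $4L/\theta=8\lambda$ and $\lambda z(1-\lambda)^z\le1-(1-\lambda)^z$. Averaging over $Y$ with (10) gives $H^*\le8\rho+\mathbb E_YW_Y$. Hence $\mathbb EH^*\le8\rho+1/T\le9\rho$.

*Step 2: concentration.* For $S\in\mathcal A$ and $u\in U'$, (8) gives $\pi_u^U/n_u\le2\eta\rho/(Ls)$. Apply Lemma B.1(i) to the $U$-search. Each sample contributes to $H_S$ a term bounded by $2\rho/(Ls)$, and
$$\operatorname{Var}H_S\le r_S^v(\mu)\max_{u\in U'}\frac{\pi_u^U}{n_u}\le\frac{2\rho^2}{Ls}.$$
Lemma B.2 with $t=4Ls$ gives $H^*\le18\rho+4\rho+32\rho=54\rho$, except with probability $e^{-4Ls}$. Over all cells, the failure probability is at most $\sum_{s\ge1}e^{-2Ls}\le1/(2T)$.

Finally, given $S$, $U$ and $U'$ as in the statement, take the least admissible $\rho\ge\eta r_S^v(\mu)+\kappa_U$. Then $S\in\mathcal A$ and $\rho\le2(\eta r_S^v(\mu)+\kappa_U)+1/T$. ∎

### B.4 Completing the Proof

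Assume (7) and the event of Lemma B.3. Fix the counts, $S$ and $v$. Write $\kappa=\kappa_S^v(\mu)$ and $g=g_{V_v}$.

The $V_v$-search never queries the out-edges of a node with $\lambda_u=1$. By (8) and (9), it has $D\le\kappa/4$ in Lemma B.1(ii) with $\nu=\hat\mu$. Applying that lemma to the indicator of aborting gives $|\sqrt{\kappa_S^v(\hat\mu)}-\sqrt\kappa|\le\sqrt\kappa/2$. This proves (2).

Next apply it to $g$. Since $|r_S^v(\nu)-\bar g(\nu)|\le\kappa_S^v(\nu)$ for every $\nu$,
$$|r_S^v(\hat\mu)-r_S^v(\mu)|\le|\nabla\bar g\cdot\delta|+O(\kappa).\tag{11}$$

Only nodes of $V_v$ with $\lambda_u<1$ contribute to $\nabla\bar g$. Split them into $O(L)$ balanced sets. For a balanced set $U$, (9) and Markov's inequality show that the set $U'$ of Lemma B.3 contains at least half of $U$. Record the pair $(U,U')$ and repeat with $U\setminus U'$. This produces $O(L^2)$ pairs whose sets $U'$ partition the contributing nodes.

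For one pair, let $h=g_U-g\in\{0,1\}$. Then $\bar h(\mu)\le\kappa$. Given the marks and $\omega$, the $U$-search determines $h$, because $g=g_U=0$ when it aborts. Summing over $e\in E_{U'}$,
$$\sum\partial_e\bar g\,\delta_e=\sum\partial_e\bar g_U\,\xi_e+\sum\partial_e\bar g_U\,(\delta_e-\xi_e)-\sum\partial_e\bar h\,\delta_e.$$
Lemma B.3 bounds the first sum on the right. For the others, put $\gamma=\sum_{u\in U}\pi_u^Ud_uL/n_u$, which is at most $\kappa$ by (8) and (9). By Lemma B.1(i), the second sum is at most $\gamma$ in absolute value. By Lemma B.1(i), (7) and Cauchy–Schwarz, the third is $O(\sqrt{\bar h(\mu)\gamma}+\gamma)=O(\kappa)$.

Each pair therefore contributes $O(\eta r_S^v(\mu)+\kappa+1/T)$. Summing over the pairs in (11) proves (3). ∎

## C Proofs of Theorems 4.1 and 5.1

If $\eta=1$ in (4), the trivial bound $\bar rT\le L\sqrt{n\tilde C\bar rT}$ suffices. So assume $\eta<1$.

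Call $\nu$ *plausible* in round $t$ if (2) and (3) hold with $\nu$ in place of $\mu$, for the current counts and estimate and for all $S$ and $v$. The set of plausible vectors is determined by the history. By Theorem 3.2, it contains $\mu$ with probability at least $1-1/T$.

Put $\kappa_S=\sum_v\kappa_S^v$ and $\epsilon=c_1L^2(\eta\bar r+n/T)$. For plausible $\nu$ and $|S_A|\le k$,
$$|r_S(\hat\mu)-r_S(\nu)|\le\epsilon+\Lambda\kappa_S(\hat\mu),\qquad\kappa_S(\hat\mu)\le4\kappa_S(\nu).\tag{12}$$
We show below that, for both algorithms, the expected regret of round $t$ is at most
$$2\epsilon+12\Lambda\,\mathbb E\kappa_{S^{(t)}}(\mu)+2\bar r/T.\tag{13}$$

This implies both theorems. By a union bound, $\kappa_S(\mu)\le\tilde C\sum_u\lambda_u\Pr(u\text{ is reached})$. The count $N_u$ increases whenever $u$ is reached, and $\sum_{i=0}^{T-1}1/(i+2)\le L$. Hence
$$\mathbb E\sum_t\kappa_{S^{(t)}}(\mu)\le\tilde CL\,(nL/\eta+c_0L^2m).$$
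The sum of (13) over $t$ is thus $O(L^2\eta\bar rT+L^4\tilde Cn/\eta+L^5\tilde Cm)$. Substituting (4) gives the stated bound.

**OCIM-TS.** Given the history and $S_B^{(t)}$, the vectors $\mu$ and $\mu^{(t)}$ have the same law. So both are plausible with probability at least $1-2/T$, and
$$\alpha\beta\,\mathbb E\,\mathrm{opt}^{(t)}(\mu)=\alpha\beta\,\mathbb E\,\mathrm{opt}^{(t)}(\mu^{(t)})\le\mathbb E\,r_{S^{(t)}}(\mu^{(t)}).$$
When both are plausible, (12) gives $r_S(\mu^{(t)})-r_S(\mu)\le2\epsilon+8\Lambda\kappa_S(\mu)$ for every $S$ with $|S_A|\le k$. This proves (13).

**OCIM-AG.** Condition on a history for which $\mu$ is plausible, and on $S_B=S_B^{(t)}$. Sinks do not affect the cascade on $V$. So the spread in the augmented graph is $F(S)=r_S(\hat\mu)+\Lambda a_S$, where $a_S$ sums over $v$ the probability that a given sink of $v$ adopts $A$.

That sink is reached with probability $\kappa_S^v(\hat\mu)$. If it adopts $B$, it is reachable from $S_B$ by live edges. With $\kappa_0=\kappa_{(\emptyset,S_B)}(\hat\mu)$, we obtain
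$$\max\{a_S,\kappa_0\}\le\kappa_S(\hat\mu)\le a_S+\kappa_0.$$
Together with (12), this gives for every feasible $S$
$$r_S(\mu)-\epsilon\le F(S)+\Lambda\kappa_0\le r_S(\hat\mu)+2\Lambda\kappa_S(\hat\mu)\le r_S(\mu)+\epsilon+12\Lambda\kappa_S(\mu).$$
The oracle ensures $\mathbb EF(S^{(t)})\ge\alpha\beta\max F$. Since $\kappa_0\ge0$ does not depend on $S_A$, the same holds for $F+\Lambda\kappa_0$. Use the first inequality above for an optimal action and the others for $S^{(t)}$. This proves (13). ∎

## D Proof of Theorem 5.2

Let $D=\lfloor(C-1)/4\rfloor\ge C/8$, $J=\lfloor n/(2k)\rfloor$ and $\epsilon=\sqrt{J/T}/25$. The graph has $k$ disjoint blocks. Block $i$ is built as follows.

- There are two *candidates* $a_i^+$ and $a_i^-$. Each points to two relays of its own. Each relay points to its own hub, and each hub to $D-1$ leaves of its own. These edges have probability 1.
- There are nodes $b_{i1},\dots,b_{iJ}$. Node $b_{ij}$ points to both hubs of $a_i^{\pm}$ with probability $1/4\mp\theta_{ij}\epsilon$, where $\theta_{ij}\in\{\pm1\}$.

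A block has $4D+6+J\le2C+J$ nodes, so we can pad the graph to $n$ nodes with isolated ones. No node reaches more than $4D+1\le C$ nodes, and $m=O(n)$. The competitor cycles through $j=1,\dots,J$ and plays $\{b_{1j},\dots,b_{kj}\}$.

Consider a round with index $j$. As a single seed, $a_i^\pm$ has spread $3+D(3/2\pm2\theta_{ij}\epsilon)$. Every other node has spread at most $D+1$, which is smaller than both. Call the better candidate of each block *good*.

By (5) the spread is subadditive in $S_A$, and it is additive over the $k$ good candidates. So the regret is at least $4\epsilon D$ times the number of good candidates omitted. That number is at least the number of other nodes chosen. Call block $i$ *wrong* unless $S_A$ contains its good candidate and not its other candidate. The regret of the round is then at least $2\epsilon D$ times the number of wrong blocks.

We now apply Assouad's method, with $\theta$ uniform. Let $O_{ij}$ be the expected number of rounds in which either player seeds $b_{ij}$, so that $\sum_{i,j}O_{ij}\le2kT$. Only these rounds carry information about $\theta_{ij}$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, each contributes at most $150\epsilon^2$ to the relative entropy between $\theta$ and the vector with $\theta_{ij}$ flipped.

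By Pinsker's and Jensen's inequalities, block $i$ is wrong in any given round of index $j$ with probability at least $\frac12(1-\sqrt{75\epsilon^2O_{ij}})$. The average of this over $(i,j)$ is at least $\frac12(1-\sqrt{150\epsilon^2T/J})\ge\frac14$. The average regret is therefore at least
$$2\epsilon D\cdot kJ\lfloor T/J\rfloor/4=\Omega(Ck\sqrt{JT})=\Omega(C\sqrt{knT}).\qquad∎$$

## E Proof of Theorem 6.1

The first lemma shows that the linearization error does not grow with the number of edges.

**Lemma E.1.** *There is an absolute constant $c_3$ with the following property. Let $F:[0,1]^m\to[0,1]$ be multilinear, and let $\bar\mu$ be the mean of $N$ independent copies of $X$. If $q\ge2$ and $N\ge\max\{mq,c_3q^2\}$, then $R=F(\mu)-F(\bar\mu)-\nabla F(\bar\mu)\cdot(\mu-\bar\mu)$ satisfies $\|R\|_q\le e^2c_3q^2/N$.*

*Proof.* Let $\xi=\bar\mu-\mu$. For $I\subseteq E$ let $a_I=\partial_IF(\mu)$ be the mixed derivative. Expanding around $\mu$ gives
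$$R=\sum_{|I|\ge2}(|I|-1)\,a_I\prod_{e\in I}\xi_e.$$
The $\xi_e$ are independent and centered, and $|R|^q$ is convex in each of them. By symmetrization, replacing each $\xi_e$ by $2\varepsilon_e\xi_e$, with independent uniform signs $\varepsilon_e$, does not decrease $\|R\|_q$.

Bonami's inequality (1970) states that $\|\sum_Ib_I\prod_{e\in I}\varepsilon_e\|_q^2\le\sum_I(q-1)^{|I|}b_I^2$. Apply it conditionally on $\xi$, and then use the triangle inequality in $L^{q/2}$:
$$\|R\|_q^2\le\sum_{|I|\ge2}(|I|-1)^2(4q)^{|I|}a_I^2\prod_{e\in I}\|\xi_e\|_q^2.$$
Let $\gamma=q/N$. Bernstein's inequality gives $\|\xi_e\|_q^2\le c\gamma(\sigma_e^2+\gamma)$ for an absolute $c$. Take $c_3=8c$. Since $(|I|-1)^2\le2^{|I|}$ and $c_3q^2/N\le1$,
$$\|R\|_q^2\le(c_3q^2/N)^2\sum_Ia_I^2\prod_{e\in I}(\sigma_e^2+\gamma).$$
By Parseval's identity, the last sum equals $\sum_{I}\gamma^{|I|}\,\mathbb E[(\partial_IF(X))^2]$. As $|\partial_IF|\le2^{|I|}$, it is at most $(1+4\gamma)^m\le e^4$. ∎

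The second lemma is known (see Takemura et al., 2021). We include a proof of the form we use.

**Lemma E.2.** *Suppose each of at most $T$ rounds offers at most $P$ actions, fixed in advance, with features $x\in[-1,1]^d$. Rewards lie in $[0,1]$ and are drawn independently, with means within a known $\zeta$ of $x\cdot\vartheta$ for some $\vartheta\in[-1,1]^d$. Then some algorithm has expected regret $O(\sqrt{dT\ln(2P)}+\zeta\sqrt d\,T)$, up to powers of $\ln(2dT)$.*

*Proof.* Put $J=\lceil\log_2T\rceil$, $D=2d\ln(1+dT)$, $\ell=\ln(2PT^3)$ and
$$\epsilon_j=2^{-j}(\sqrt\ell+1)+\zeta(\sqrt D+1).$$
For each level $j\le J$ keep a set $\Psi_j$ of rounds, the matrix $\Sigma_j=I/d+\sum_{s\in\Psi_j}x_sx_s^\top$, and the corresponding ridge estimate $\hat\vartheta_j$.

Each round starts at level 1 with all actions. If a remaining action has $\|x\|_{\Sigma_j^{-1}}>2^{-j}$, play the first such action and add the round to $\Psi_j$. Otherwise keep the actions whose estimate $x\cdot\hat\vartheta_j$ is within $2\epsilon_j$ of the best remaining one, and move to the next level. After level $J$, play any remaining action.

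The elliptical potential inequality bounds by $D$ the sum, over $s\in\Psi_j$, of $\min\{1,\|x_s\|^2_{\Sigma_j^{-1}}\}$ evaluated in round $s$. So $|\Psi_j|\le4^jD$.

Draw the rewards of each level from a separate independent table. The rounds in $\Psi_j$ and their actions depend only on the tables of lower levels, so we condition on those tables. The weights $x^\top\Sigma_j^{-1}x_s$ have squared sum at most $\|x\|^2_{\Sigma_j^{-1}}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all rounds, levels and actions satisfy
$$|x\cdot(\hat\vartheta_j-\vartheta)|\le\|x\|_{\Sigma_j^{-1}}\big(\sqrt\ell+\zeta\sqrt{|\Psi_j|}+1\big).$$
The three terms come from noise, misspecification and regularization.

On this event, every estimate used for elimination at level $j$ is within $\epsilon_j$ of the true mean. So an optimal action always survives, and the survivors of level $j$ have gap at most $4\epsilon_j$. The regret is at most
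$$|\Psi_1|+\sum_{j=2}^J4\epsilon_{j-1}|\Psi_j|+4\epsilon_JT.$$
Since $2^{-j}|\Psi_j|\le\sqrt{D|\Psi_j|}$ and $\sum_j|\Psi_j|\le T$, this is $O(\sqrt{\ell DJT}+\zeta\sqrt D\,T)$. ∎

*Proof of Theorem 6.1.* Since $T\ge n^4$, we have $m\le\sqrt T$ and $q=O(\sqrt{kT})$. So for large $c_2$, Lemma E.1 applies to $F=r_S/n$ for every $S$. Put $\zeta=e^3c_3q^2/N=O(q/\sqrt{kT})$.

The competitor is oblivious, so the actions offered form a fixed family of size at most $T(n+1)^k$. By Markov's inequality, each has $|R|>\zeta$ with probability at most $e^{-q}$. Hence, with probability at least $1-1/T$, all of them satisfy
$$|r_S(\mu)/n-x_S\cdot\vartheta|\le\zeta,\qquad\text{where }\vartheta=(1,\mu-\bar\mu).$$

Conditionally on such a $\bar\mu$, Lemma E.2 applies with $d=m+1\le n^2$ and $P=(n+1)^k$. The total regret is at most
$$n\lceil n/k\rceil N+n\cdot\tilde O\big(n\sqrt{qT}+\zeta nT\big)+n=\tilde O\big(n^2q\sqrt{T/k}+n^2\sqrt{qT}\big).$$
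As $q=O(kL)$, this is $\tilde O(n^2\sqrt{kT})$. ∎

## F Proof of Theorem 6.2

Let $M=\lfloor n/38\rfloor\ge4$. The regret of each round is nonnegative, so we may round $T$ down to a multiple of $M$, keeping $T\ge M^6$. Put $\epsilon=M/(66\sqrt T)\le1/(8M)$.

**Construction.** There are nodes $a_1,\dots,a_M$ and $b_1,\dots,b_M$, three copies of a gadget, and isolated padding. A gadget has a hub $h$ pointing to $8M-1$ leaves, and two paths
$$x_{2M}\to\dots\to x_1\to h,\qquad y_{2M}\to\dots\to y_1\to h.$$
In each gadget there is an edge from $a_i$ to $x_{2i}$. All edges so far have probability 1.

For $\theta\in\{0,\dots,M\}^M$, define $s_j(0)=1$ and
$$s_j(i)=\frac34-\frac i{4M}+\epsilon\,\mathbb 1\{i=\theta_j\}\in\Big[\frac12,\frac34\Big]\qquad(1\le i\le M).$$
In each gadget there is an edge from $b_j$ to $y_{2i-1}$ with probability $1-s_j(i)/s_j(i-1)$. These probabilities lie in $[1/(8M),1/2]$. The competitor cycles through $b_1,\dots,b_M$.

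**Rewards.** Suppose $a_i$ is played against $b_j$. Item $A$ arrives at each hub at step $2i+1$. A live edge $(b_j,y_{2l-1})$ brings $B$ there at step $2l$. So there are no ties at the hubs, and $A$ wins each hub independently with probability $s_j(i)$. Its expected reward is
$$1+3\big(2i+8Ms_j(i)\big)=1+18M+24M\epsilon\,\mathbb 1\{i=\theta_j\}.$$
Call every other action a *probe*. A gadget node reaches at most $10M$ nodes. A node $b_{j'}$ enters each gadget with probability $1-s_{j'}(M)\le1/2$, so it earns at most $1+15M$. Every probe therefore has regret at least $3M$.

**Information.** Compare $\theta_j=0$ with $\theta_j=i\ge1$, keeping the other coordinates fixed. The law of a round's feedback differs in only two cases.

- If $a_i$ is played against $b_j$, the feedback is determined by three Bernoulli$(s_j(i))$ variables. The relative entropy is at most $3\epsilon^2/(3/16)=16\epsilon^2$.
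- If a probe is played and either player seeds $b_j$, reveal all out-edges of $b_j$. At most six of their probabilities differ, each by at most $2\epsilon$. The relative entropy is at most $6\cdot4\epsilon^2\cdot16M=384M\epsilon^2$.

Let $N_{ji}$ and $O_j$ count the rounds of the first and second kind.

**Averaging.** We adapt the argument of Auer et al. (2002). Draw the $\theta_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,M\}$. Write $\mathbb P_{ji}$ and $\mathbb E_{ji}$ for the law of the history and its expectation given $\theta_j=i$.

If the average regret exceeds $M^2\sqrt T$, we are done. Otherwise the expected number of probes is at most $M\sqrt T/3$. Each probe counts towards at most two of the $O_j$, so
$$\sum_j\mathbb E_{j0}O_j\le2\sum_j\mathbb EO_j\le\tfrac43M\sqrt T.$$
Also $\sum_iN_{ji}\le T/M$. By the chain rule and convexity of relative entropy,
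$$\frac1{M^2}\sum_{i,j\ge1}\mathrm{KL}(\mathbb P_{j0}\|\mathbb P_{ji})\le\epsilon^2\Big(\frac{16T}{M^2}+512M\sqrt T\Big)\le\frac{528\,\epsilon^2T}{M^2}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{ji}N_{ji}$ over $i,j\ge1$ is at most $\frac TM(\frac1M+\frac14)\le\frac T{2M}$.

When $\theta_j=i\ge1$, each round against $b_j$ in which $a_i$ is not played has regret at least $24M\epsilon$. The average regret is therefore at least
$$\frac M2\cdot\frac T{2M}\cdot24M\epsilon=\frac{M^2\sqrt T}{11}=\Omega(n^2\sqrt T).\qquad∎$$
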